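# The trade-off between order and number of nodes in radial basis function neural networks of Hankel translates

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine how much a radial basis function neural network of Hankel translates gains from its order $\mu$. Let the normalized activation function be locally square integrable with respect to $x^{2\mu+1}dx$ and not an even polynomial. For $\mu\ge3$, a suitable hidden layer of $N$ nodes approximates continuous functions, uniformly on a given compact subinterval of $(0,\infty)$, as well as even polynomials of degree $2n$ do, up to a relative error $4e^{-n}$. Here $n=\lfloor c\mu\log(1+N/\mu)\rfloor$, and $c>0$ depends only on the interval. Thus, with $\mu=N$, every locally bounded activation function other than an even polynomial gives geometric convergence for analytic targets on such intervals. Matching lower bounds show that the logarithm of the worst-case error on bounded analytic classes has order $-\mu\log(1+N/\mu)$. For every fixed $\mu>-1/2$, we also obtain the optimal linear mean-square rate $N^{-s}$ on Hankel–Sobolev classes with $s\le\mu+1$.

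**Keywords:** activation function; Hankel translation; minimax error; neural network; nonpolynomiality; rate of approximation; RBF

**Mathematics Subject Classification:** 41A25, 41A30, 41A46, 44A15

## 1. Introduction

### 1.1. Radial basis function neural networks (RBFNNs)

An RBFNN [1] with $N$ hidden nodes is a function

$$v(\mathbf x)=\sum_{i=1}^N w_i\,h(r_i\|\mathbf x-\mathbf z_i\|)\quad(\mathbf x\in\mathbb R^d),$$

built from an activation function $h$, weights $w_i$, centroids $\mathbf z_i$ and dilation factors $r_i>0$. The first question about such networks is whether they are dense, that is, whether they have the *universal approximation property* (UAP). The next is how many nodes a prescribed accuracy requires.

### 1.2. From the UAP to rates of approximation

Park and Sandberg [2] established the UAP under integrability conditions on $h$. Pinkus [3] and Liao et al. [4] showed that, under mild local assumptions, the only obstruction comes from polynomials. Leshno et al. [5] had found the same for ridge networks.

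Rates depend more strongly on the activation function. Mhaskar [6] obtained the rates of polynomial approximation for smooth, nondegenerate activation functions. Algebraic rates for less regular ones appear in [7–9], and optimal Sobolev rates with prescribed hidden layers were recently proved for classes of analytic [10] and localized [11] activation functions. Nonpolynomiality alone cannot give fast convergence with standard translates. On the line, $N$ hat functions produce a linear spline with at most $3N$ knots, whose error in approximating $x^2$ on an interval is at least a constant times $N^{-2}$.

### 1.3. RBFNNs of Hankel translates

Let $I=(0,\infty)$ and $\mu>-1/2$. Following work with Arteaga [12], Marrero [13, 14] studied linear combinations of the functions $\tau_s(\lambda_r\phi)$, where $\tau_s$ is the Hankel translation of order $\mu$ and $(\lambda_r\phi)(x)=\phi(rx)$. Write $\phi(x)=x^{\mu+1/2}\sigma(x)$, $c_\mu=2^\mu\Gamma(\mu+1)$, and

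$$(T_z\sigma)(x)=\int_{-1}^1\sigma\Big(\sqrt{x^2+z^2-2xzt}\Big)\,d\nu(t),$$

where $\nu$ is the probability measure proportional to $(1-t^2)^{\mu-1/2}dt$. Then

$$\tau_{z/r}(\lambda_r\phi)(x)=c_\mu^{-1}(zx)^{\mu+1/2}(T_z\sigma)(rx).$$

The uniform norms of [13, 14] divide out the factor $x^{\mu+1/2}$. We remove it from the outset, so that different orders can be compared.

**Definition 1.1.** *The* nodes *of order $\mu$ with activation function $\sigma$ are the functions $\sigma_{z,r}(x)=(T_z\sigma)(rx)$ $(z,r\in I)$. An* $N$-node space *is the real span of at most $N$ nodes. The union of all $N$-node spaces is denoted by $\mathcal S_{\mu,N}(\sigma)$.*

The main theorem of [14] gives the UAP when $\sigma$ is locally essentially bounded, a.e. continuous, and not an even polynomial. The motivation offered there, supported by numerical examples in [13], is that adjusting $\mu$ may improve a network at no cost in nodes. The density theorem cannot detect this effect, since it holds equally for every order. Our purpose is to prove that the effect exists and to find its size. We know of no earlier rates for these networks under nonpolynomiality alone.

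### 1.4. Function spaces and notation

Functions are real-valued unless otherwise stated.

- $d\omega(x)=c_\mu^{-1}x^{2\mu+1}dx$, and $L^2_\mu=L^2(I,\omega)$, with norm $\|\cdot\|_2$.
- $H^\beta_\mu$ $(\beta\ge0)$ is the space with norm $\|u\|_{H^\beta_\mu}=\|(1+\xi^2)^{\beta/2}\hat u\|_2$, where $\hat u$ is the Hankel transform of Section 2.
- $H^\beta_{\mu,\rm loc}$ consists of the functions that agree a.e., on each interval $(0,L)$, with some member of $H^\beta_\mu$. The space $L^2_{\mu,\rm loc}=H^0_{\mu,\rm loc}$ contains all measurable functions that are bounded on bounded sets.
- $\Pi_n=\operatorname{span}\{1,x^2,\dots,x^{2n}\}$ and $\Pi=\bigcup_n\Pi_n$. Membership in $\Pi$ is understood up to null sets.
- For a compact interval $K$, $\|\cdot\|_K$ is the essential supremum norm, and $E_n(f;K)=\inf_{P\in\Pi_n}\|f-P\|_K$. By dilation invariance, we may always take $K=[a,1]$.
- $\Phi_\mu(t)=\mu\log(1+t/\mu)$. This function is increasing and concave in $t\ge0$, and $\Phi_\mu(t)\le t$.

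### 1.5. Structure and main results

Section 2 contains the preliminaries. Section 3 compares every $\sigma\in L^2_{\mu,\rm loc}\setminus\Pi$ with the Bessel function, with absolute constants (Theorem 3.3). The remaining results rest on that comparison.

In Section 4 we prove that, for $\mu\ge3$, $K\subset I$ and $\sigma\in L^2_{\mu,\rm loc}\setminus\Pi$, some $N$-node space $W$ satisfies

$$\inf_{v\in W}\|f-v\|_K\le E_n(f;K)+4e^{-n}\|f\|_K\quad(f\in C(K)),\qquad n=\lfloor c\,\Phi_\mu(N)\rfloor,$$

with $c=c(K)>0$ (Theorem 4.4). On $[0,1]$, the same holds with $\sqrt N$ in place of $N$, provided that $\sigma$ has some positive Sobolev smoothness or the error is weighted by a positive power of $x$.

Section 5 shows that $\Phi_\mu(N)$ is the correct exponent. For $\mu\ge3$ and $K\subset I$, the worst error $\mathcal E(N,\mu)$ over all such activation functions and a bounded class of analytic targets obeys

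$$e^{-C\Phi_\mu(N)}\le\mathcal E(N,\mu)\le Ce^{-c\Phi_\mu(N)},$$

and lies between $(c\mu/N)^{\mu+3}$ and $(C\mu/N)^{\mu-1}$ when $N\ge\mu$ (Theorem 5.2). Section 6 gives optimal Sobolev rates at every fixed $\mu>-1/2$ (Theorem 6.1).

Several of our tools are known. The smooth case of the comparison adapts the coalescing nodes of [5, 6]. Choosing nodes from the spectrum of a covariance operator is familiar from Bach [15], and we do so through the sampling theorem of Dolbeault, Krieg and Ullrich [16]. We also use a Calderón reproducing formula (see [17] for the Bessel setting) and an absorption argument from regularity theory [18]. Together, these show that an activation function violating the comparison would have to be smooth, while smooth nonpolynomial ones satisfy it.

## 2. Preliminaries: the Hankel translation and a sampling lemma

We refer to [19–21] for the standard facts below. Let

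$$j(x)=j_\mu(x)=c_\mu x^{-\mu}J_\mu(x)=\int_{-1}^1\cos(xt)\,d\nu(t)=\sum_{l\ge0}(-1)^lb_lx^{2l},\qquad b_l=\frac1{4^l\,l!\,(\mu+1)_l}\le\frac1{(2l)!}.$$

Put $e_\eta(x)=j(\eta x)$ and $\theta=x\,d/dx$, and let $t_m$ be the Taylor polynomial of $j$ of degree $2m$. The integral representation gives $|j|\le1$ and

$$|(j-t_m)(x)|+|\theta(j-t_m)(x)|\le(2m+3)\,b_{m+1}x^{2m+2}.\tag{2.1}$$

The Hankel transform $\hat u(\xi)=\int_Iu\,e_\xi\,d\omega$ is a unitary involution of $L^2_\mu$ and an automorphism of the space of even Schwartz functions. Each $T_z$ is a self-adjoint contraction of $L^2_\mu$ that preserves even test functions. With $\Delta=d^2/dx^2+(2\mu+1)x^{-1}d/dx$, we have

$$T_zu(x)=T_xu(z),\qquad T_ze_\xi=j(z\xi)e_\xi,\qquad\widehat{T_zu}=e_z\hat u,\qquad\widehat{\Delta u}=-\xi^2\hat u.\tag{2.2}$$

The definition of $T_z$ shows that

$$u=0\text{ on }(0,L)\quad\Longrightarrow\quad T_zu=0\text{ on }(0,L-z).\tag{2.3}$$

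By density, the identity $u'(x)=x^{-2\mu-1}\int_0^xs^{2\mu+1}\Delta u(s)\,ds$ extends from even Schwartz functions to $H^2_\mu$. This has two consequences for $u\in H^2_\mu$:

- **(a)** If $\Delta u$ is an even polynomial on $(0,L)$, then so is $u$.
- **(b)** Since $u$ and $u'$ are locally absolutely continuous on $I$, we have $\Delta u=0$ a.e. on the zero set of $u$.

Let $0\le a<1$ and $\beta\ge0$. Call a separable Hilbert space $X$ *$\beta$-admissible* if there are continuous inclusions $C^1[a,1]\subset X\subset L^2((a,1),\omega)$ and $\|e_\eta\|_X\le C(1+\eta)^\beta$ for all $\eta>0$.

**Lemma 2.1.** *Let $X$ be $\beta$-admissible, $u\in H^\beta_\mu$ and $r>0$. Then $z\mapsto u_{z,r}$ belongs to $L^2(I,\omega;X)$, and its Hankel transform is $\xi\mapsto\hat u(\xi)e_{r\xi}$.*

*Proof.* Since $u_{z,r}(x)=T_{rx}u(z)$, formula (2.2) proves the claim with $L^2((a,1),\omega)$ in place of $X$. The function $\hat u(\xi)e_{r\xi}$ lies in $L^2(I,\omega;X)$. The transform is a unitary involution of that space and commutes with the inclusion of $X$, so the claim follows. □

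We use the following result [16, Theorem 1]. There is an absolute constant $c_0\in\mathbb N$ such that, whenever $F\subset L^2(\pi)$ is the unit ball of a separable reproducing kernel Hilbert space whose kernel has finite trace,

$$g_{c_0D}(F)^2\le\frac1D\sum_{k\ge D}d_k(F)^2\quad(D\in\mathbb N).$$

Here $d_k(F)$ are the Kolmogorov widths in $L^2(\pi)$, and $g_n(F)$ is the infimum of the worst-case errors of linear recovery from $n$ point values.

**Lemma 2.2.** *Let $X$ be a separable Hilbert space, $\zeta\mapsto h_\zeta\in X$ square integrable with respect to a measure $\pi$, and $V\subset X$ a subspace of dimension $D\ge1$. Suppose that $\int\operatorname{dist}(h_\zeta,V)^2d\pi\le t$, where $t>0$. Then there are at most $c_0D$ vectors $h_\zeta$ such that every unit vector $g$ orthogonal to them satisfies*

$$\int\langle h_\zeta,g\rangle^2\,d\pi\le2t/D.$$

*Proof.* The functions $\zeta\mapsto\langle h_\zeta,g\rangle$, $\|g\|\le1$, form the unit ball $F$ of the space with reproducing kernel $\langle h_\zeta,h_{\zeta'}\rangle$. The numbers $d_k(F)^2$, $k\ge0$, are the decreasing eigenvalues of $\int h_\zeta\otimes h_\zeta\,d\pi$. By Ky Fan's principle, their sum over $k\ge D$ is at most $t$. Choose a linear recovery method with $c_0D$ points and squared error at most $2t/D$. It returns zero on the functions that vanish at those points. □

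## 3. Comparison with the Bessel activation function

Throughout this section, $X$ is $\beta$-admissible, $m\in\mathbb N$, $M=2m+1\ge\beta$, and $0<\rho<R$. We fix a subspace $V$ of finite dimension $D$ with $\Pi_m\subset V\subset X$. Taking distances in $X$, put

$$\Theta_0^2=\int_0^R\operatorname{dist}(e_\eta,\Pi_m)^2\Big(\frac R\eta\Big)^{2M}\frac{d\eta}\eta,\qquad\Theta_1^2=\int_R^\infty\operatorname{dist}(e_\eta,V)^2\Big(\frac R\eta\Big)^{2\beta}\frac{d\eta}\eta,\qquad B=\Theta_0^2+\frac{\Theta_1^2}D.$$

The number $B$ is positive and does not involve the activation function. We assume it is finite. We seek a node space $W\subset X$ such that

$$\int_\rho^R\langle e_\eta,g\rangle^2\Big(\frac R\eta\Big)^{2\beta}\frac{d\eta}\eta\le16B\qquad(g\perp W,\ \|g\|_X=1).\tag{3.1}$$

**Lemma 3.1.** *If $\sigma\in H^M_{\mu,\rm loc}\setminus\Pi$, then some $(m+1)$-node space $W\subset X$ satisfies (3.1).*

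*Proof.* Choose $L$ such that $\sigma$ is not an even polynomial on $(0,L)$, and $u\in H^M_\mu$ equal to $\sigma$ on $(0,L+1)$. By (a), $\Delta^mu\ne0$ on a subset of $(0,L)$ of positive measure. By (b), almost every $z$ in that subset satisfies $\Delta^lu(z)\ne0$ for all $0\le l\le m$.

Estimating the $C^1$ norm separately for $\eta\le1$ and $\eta\ge1$ gives $\|e_\eta-t_m(\eta\,\cdot)\|_X\le C\eta^M$. Hence Lemma 2.1 and Plancherel's theorem yield

$$\int_I\Big\|u_{z,r}-\sum_{l=0}^mb_l\,\Delta^lu(z)\,r^{2l}x^{2l}\Big\|_X^2\,d\omega(z)\le Cr^{4m+2}.$$

Multiply by $r^{-4m}$ and sum over $r=1,\frac12,\frac14,\dots$. It follows that, for a.e. $z$, the norm inside the integral is $o(r^{2m})$ along this sequence. Fix $z\in(0,L)$ with both properties. Then

$$\sigma_{z,2^{-i}r}=\sum_{l=0}^m4^{-il}\,b_l\,\Delta^lu(z)\,r^{2l}x^{2l}+o(r^{2m})\quad(0\le i\le m).$$

Invert the Vandermonde matrix $(4^{-il})$. For any $\delta>0$ and small enough dyadic $r$, the span $W$ of these nodes satisfies $\operatorname{dist}(P,W)\le\delta\|P\|_X$ for all $P\in\Pi_m$. For a unit vector $g\perp W$, we therefore have

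$$|\langle e_\eta,g\rangle|\le\operatorname{dist}(e_\eta,\Pi_m)+\delta\|e_\eta\|_X.$$

The left-hand side of (3.1) is then at most $2\Theta_0^2+C\delta^2$, and it suffices to take $\delta$ small. □

**Lemma 3.2.** *Let $\sigma\in H^\beta_{\mu,\rm loc}$. If no $c_0D$-node space $W\subset X$ satisfies (3.1), then $\sigma\in H^M_{\mu,\rm loc}$.*

*Proof.* Fix $L_0>0$ and $u\in H^\beta_\mu$ equal to $\sigma$ on $(0,L_0+1)$. We show that the restriction of $\sigma$ to $(0,L_0)$, which we may assume nonzero, has an extension in $H^M_\mu$.

*Step 1: auxiliary norms.* For $\Xi\ge1$, set

$$w(\xi)=\xi^\beta\min(\xi,\Xi)^{M-\beta},\qquad\|v\|_\Xi=\|\max(1,w)\,\hat v\|_2 .$$

This is an equivalent norm on $H^\beta_\mu$, and

$$w(\lambda\xi)\le\max(\lambda^\beta,\lambda^M)\,w(\xi)\quad(\lambda,\xi>0).\tag{3.2}$$

For $L_0\le L\le L_0+1$, define

$$Z(L)=\inf\{\|v\|_\Xi:v\in H^\beta_\mu,\ v=\sigma\text{ on }(0,L)\},$$

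so that $0<Z(L)\le\|u\|_\Xi$. We shall prove that

$$Z(L)\le\tfrac12Z(L')+C(L'-L)^{-M}\qquad(L_0\le L<L'\le L_0+1).\tag{3.3}$$

In this proof, $C$ is independent of $\Xi$, $L$, $L'$, and of the objects $r_1$, $W$, $g$ chosen below.

*Step 2: a local multiplier.* Let $\Omega(\eta)=\max\{(\eta/R)^\beta,(\eta/R)^M\}$. Choose $q\in C_c^\infty(I)$ with $\eta\Omega q>1$ on $[\rho,R]$ and $\sup|\eta\Omega q|<\sqrt2$. Transforms of even test functions are dense in the even Schwartz space. Approximating $q$, we find an even test function $\psi$, supported in some interval $[-A,A]$, such that $p(\eta)=\eta^2\hat\psi(\eta)^2$ satisfies

$$p(\eta)\ge(R/\eta)^{2\beta}\text{ on }[\rho,R],\qquad p\,\Omega^2\le2\text{ on }I.\tag{3.4}$$

For a unit vector $g\in X$, write $\gamma(\eta)=\langle e_\eta,g\rangle$. Uniformly in $g$,

$$|\gamma|\le C(1+\eta)^\beta,\qquad|\gamma|\,p+\gamma^2p\le C\min(\eta^2,\eta^{-M}).\tag{3.5}$$

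Let $\Gamma_r$ and $\mathcal K_r$ be the Hankel multipliers with symbols $\gamma(r\xi)$ and $(\gamma p)(r\xi)$, respectively. Lemma 2.1 gives $\Gamma_rv(z)=\langle v_{z,r},g\rangle$ for $v\in H^\beta_\mu$. Moreover, $\mathcal K_r$ is the composition of $\Gamma_r$ with the smoothing operators $\int\psi(y)T_{ry}\,d\omega(y)$ and $-\int\Delta\psi(y)T_{ry}\,d\omega(y)$. By (2.3), for $v\in L^2_\mu$ and $b>0$,

$$v=0\text{ on }(0,b)\quad\Longrightarrow\quad\mathcal K_rv=0\text{ on }(0,b-(2A+1)r).\tag{3.6}$$

*Step 3: choice of nodes.* Put $L_1=(L+L')/2$ and $r_0=(L'-L)/(4A+2)$, and let $0<r_1<r_0$. On $(0,L_1)\times(r_1,r_0)$, consider the measure

$$d\pi(z,r)=w(R/r)^2\,d\omega(z)\,\frac{dr}r .$$

We discard the null set on which $\sigma_{z,r}\notin X$. The map $(z,r)\mapsto\sigma_{z,r}$ is measurable into $L^2((a,1),\omega)$, and hence into $X$ by the Lusin–Souslin theorem.

If $v\in H^\beta_\mu$ equals $\sigma$ on $(0,L')$, then $v_{z,r}=\sigma_{z,r}$ on $(a,1)$ for these parameters. Lemma 2.1, the substitution $\eta=r\xi$, and (3.2) give

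$$\int\operatorname{dist}(\sigma_{z,r},V)^2d\pi\le\int_I\hat v(\xi)^2\int_0^\infty\operatorname{dist}(e_\eta,V)^2\,w\Big(\frac{R\xi}\eta\Big)^2\frac{d\eta}\eta\,d\omega(\xi)\le(\Theta_0^2+\Theta_1^2)\|v\|_\Xi^2 .$$

Take the infimum over $v$ and apply Lemma 2.2. The resulting $c_0D$-node space $W$ fails (3.1) by hypothesis. In view of (3.4), there is a unit vector $g\perp W$ with

$$\int\langle\sigma_{z,r},g\rangle^2d\pi\le2B\,Z(L')^2,\qquad G:=\int_0^\infty\gamma^2p\,\frac{d\eta}\eta>16B.\tag{3.7}$$

*Step 4: construction of an extension.* For every $\xi>0$,

$$1=G^{-1}\int_0^\infty(\gamma^2p)(r\xi)\,\frac{dr}r .$$

Multiply by $\hat u(\xi)$, and split the integral into the ranges $r>r_0$, $r_1<r<r_0$ and $r<r_1$. This gives $u=u_0+u_1+u_2$. By (3.5) and (3.7),

$$|\hat u_0|\le\min\{1,C(r_0\xi)^{-M}\}|\hat u|,\qquad|\hat u_2|\le\min\{1,C(r_1\xi)^2\}|\hat u|.$$

Thus $\|u_0\|_\Xi\le Cr_0^{-M}$. The second bound does not depend on $g$. By dominated convergence, we may therefore fix $r_1$, before choosing $W$ and $g$, so small that $\|u_2\|_\Xi\le1$.

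Now $u_1=G^{-1}\int_{r_1}^{r_0}\mathcal K_r\Gamma_ru\,dr/r$. Define

$$F_r=\mathbf 1_{(0,L_1)}\Gamma_ru,\qquad v_1=G^{-1}\int_{r_1}^{r_0}\mathcal K_rF_r\,\frac{dr}r .$$

By (3.6), $v_1=u_1$ on $(0,L)$. Since $\|F_r\|_2\le C$, (3.5) implies $\|\mathbf 1_{(0,1)}\hat v_1\|_2\le C$. Furthermore, (3.2) gives $w(\xi)\le\Omega(r\xi)\,w(R/r)$. The Cauchy–Schwarz inequality and (3.4) then yield

$$\begin{aligned}
w(\xi)^2\hat v_1(\xi)^2&\le G^{-2}\int_0^\infty(\gamma p\Omega)^2\,\frac{d\eta}\eta\ \int_{r_1}^{r_0}\hat F_r(\xi)^2\,w(R/r)^2\,\frac{dr}r\\
&\le\frac2G\int_{r_1}^{r_0}\hat F_r(\xi)^2\,w(R/r)^2\,\frac{dr}r .
\end{aligned}$$

Integrating in $\xi$ and using (3.7), we obtain

$$\|w\hat v_1\|_2^2\le\frac2G\int\langle\sigma_{z,r},g\rangle^2d\pi\le\frac14Z(L')^2 .$$

Since $w\ge1$ on $[1,\infty)$, it follows that $\|v_1\|_\Xi\le C+\frac12Z(L')$. The function $u_0+v_1+u_2$ equals $\sigma$ on $(0,L)$, and (3.3) is proved.

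*Step 5: absorption.* Iterate (3.3) along the points $L_0+i/(i+1)$, $i\ge0$. As $Z$ is bounded for fixed $\Xi$,

$$Z(L_0)\le C\sum_{i\ge0}2^{-i}(i+2)^{2M}.$$

This bound is independent of $\Xi$. Choose extensions $v_\Xi$ with $\|v_\Xi\|_\Xi\le C$, and let $v$ be a weak limit in $L^2_\mu$ along a sequence $\Xi\to\infty$. Then $v=\sigma$ on $(0,L_0)$, and $\int_0^b\xi^{2M}\hat v^2\,d\omega\le C$ for every $b>0$. Hence $v\in H^M_\mu$. □

**Theorem 3.3.** *Under the standing assumptions of this section, let $\sigma\in H^\beta_{\mu,\rm loc}\setminus\Pi$. There is a $c_0D$-node space $W\subset X$ such that, for every $\varphi\in L^2(\rho,R)$,*

$$\operatorname{dist}\Big(\int_\rho^R\varphi(\eta)\,e_\eta\,\frac{d\eta}\eta,\ W\Big)\le4\sqrt B\,\Big(\int_\rho^R\varphi(\eta)^2\Big(\frac\eta R\Big)^{2\beta}\frac{d\eta}\eta\Big)^{1/2}.$$

*Proof.* Since $m+1\le c_0D$, Lemmas 3.1 and 3.2 provide a space satisfying (3.1). The distance is the supremum of $\int_\rho^R\varphi(\eta)\langle e_\eta,g\rangle\,d\eta/\eta$ over unit vectors $g\perp W$. Apply the Cauchy–Schwarz inequality. □

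The constants $c_0$ and $4$ are absolute. This is what allows $\mu$ to grow with the number of nodes.

## 4. Uniform approximation with a variable order

Let $\mu\ge3$ and $K=[a,1]$. We treat two settings together:

- **(I)** $0<a<1$ and $\beta=\varepsilon=0$.
- **(II)** $a=0$, and $\beta,\varepsilon\in[0,1]$ with $\beta+\varepsilon>0$.

Constants in this section depend only on $a$, $\beta$ and $\varepsilon$. The letters $m$ and $k$ denote positive integers, with $k\le\mu/3$.

**Lemma 4.1.** *For $x>0$,*

$$\max\{|j(x)|,|\theta j(x)|\}\le(64k\mu/x^2)^k,\qquad|\theta j(x)|\le x^2/\mu.$$

*Proof.* Let $l\in\mathbb N$ and $\alpha\ge2l$. Sonine's formula [19, §12.11] says that $j_\alpha(x)=\mathbb E\,j_{2l}(x\sqrt S)$, where $S$ has the beta distribution with parameters $2l+1$ and $\alpha-2l$ ($S=1$ if $\alpha=2l$). Since $|J_{2l}|\le1$,

$$|j_\alpha(x)|\le\frac{4^l(2l)!}{x^{2l}}\,\mathbb E\,S^{-l}=\frac{4^l\,l!\,\Gamma(\alpha+1)}{\Gamma(\alpha+1-l)\,x^{2l}}\le\Big(\frac{4l\alpha}{x^2}\Big)^l .$$

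The choice $(\alpha,l)=(\mu,k)$ bounds $j$. Next, $\theta j(x)=-x^2j_{\mu+1}(x)/(2\mu+2)$, which gives the last claim. Finally, the choice $(\alpha,l)=(\mu+1,k+1)$ gives

$$|\theta j(x)|\le2(k+1)\big(4(k+1)(\mu+1)/x^2\big)^k\le(64k\mu/x^2)^k.\qquad\square$$

Put $\kappa=\varepsilon-\beta$. Let $X$ be the Hilbert space of locally absolutely continuous functions on $(a,1]$ for which

$$\|f\|_X^2=f(1)^2+\int_a^1(\theta f)^2x^\kappa\,\frac{dx}x<\infty .$$

The Cauchy–Schwarz inequality gives

$$\|x^\varepsilon f\|_K\le C\|f\|_X,\tag{4.1}$$

where in setting (II) we use $2\varepsilon-\kappa=\beta+\varepsilon>0$. Lemma 4.1 with $k=1$ gives

$$\|e_\eta-e_\eta(1)\|_X^2\le\eta^{-\kappa}\int_0^\infty(\theta j)^2x^\kappa\,\frac{dx}x\le C(\sqrt\mu/\eta)^\kappa.\tag{4.2}$$

Since $C^1[a,1]\subset X$ and $-\kappa\le\beta$, the space $X$ is $\beta$-admissible.

**Lemma 4.2.** *Let $R=\sqrt{m\mu}$. One can choose $V$ so that $\sqrt B\le(Ck/m)^k$, with $D=m+1$ in setting (I) and $D\le(m+1)^2$ in setting (II).*

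*Proof.* We have $b_{m+1}R^{2m+2}\le(m/4)^{m+1}/(m+1)!\le(e/4)^{m+1}$. Hence (2.1) becomes

$$|(j-t_m)(x)|+|\theta(j-t_m)(x)|\le C(3/4)^m(x/R)^{2m+2},\tag{4.3}$$

and $\Theta_0\le C(3/4)^m$.

In setting (I), take $V=\Pi_m$. Lemma 4.1 gives $\|e_\eta\|_X\le(Ck/m)^k(R/\eta)^{2k}$, so $\Theta_1\le(Ck/m)^k$.

In setting (II), we use a geometric mesh, as is customary in $hp$ approximation. Let $V$ consist of the continuous functions on $[0,1]$ that are piecewise in $\Pi_m$, with breakpoints $2^{-1},\dots,2^{-m}$. For $R\le\eta\le2^mR$, choose $x_0=2^{-i}\in(R/(2\eta),R/\eta]$. Let $v\in V$ equal $e_\eta(1)$ on $[x_0,1]$ and differ from $t_m(\eta x)$ by a constant on $[0,x_0]$. By (4.3) and Lemma 4.1,

$$|\theta(e_\eta-v)(x)|\le\begin{cases}C(3/4)^m(x/x_0)^2,&x<x_0,\\(256k/m)^k(x_0/x)^2,&x>x_0.\end{cases}$$

Therefore

$$\operatorname{dist}(e_\eta,V)^2\le C\big[(3/4)^{2m}+(256k/m)^{2k}\big](R/\eta)^\kappa .$$

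For $\eta>2^mR$, (4.2) gives $\operatorname{dist}(e_\eta,V)^2\le C\sqrt m\,(R/\eta)^\kappa$. Since $2\beta+\kappa=\beta+\varepsilon>0$,

$$\Theta_1^2\le C\big[(3/4)^{2m}+(256k/m)^{2k}+\sqrt m\,2^{-m(\beta+\varepsilon)}\big].$$

In both settings, the inequality $e^{-cm}\le(k/(cm))^k$ completes the proof. □

For a node space $W\subset X$, consider the seminorm $d_W(f)=\inf_{v\in W}\|x^\varepsilon(f-v)\|_K$. Put $y=(1+x^2)^{-1}$.

**Lemma 4.3.** *Let $\sigma\in H^\beta_{\mu,\rm loc}\setminus\Pi$, and let $D$ be as in Lemma 4.2. There are a constant $C_1\ge1$ and a $c_0D$-node space $W$ such that*

$$d_W(y^l)\le e^l(C_1k/m)^k\quad(1\le l\le m).$$

*Proof.* Let $S_1$ and $S_2$ be independent gamma variables with unit scale and shapes $l$ and $\mu+1$. The power series of $j$ shows that $\mathbb E\,j(2x\sqrt{sS_2})=e^{-sx^2}$ for $s>0$. Hence

$$y^l=\mathbb E\,e^{-S_1x^2}=\int_0^\infty\varphi_l(\eta)\,e_\eta(x)\,\frac{d\eta}\eta,$$

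where $\varphi_l(\eta)\,d\eta/\eta$ is the law of $2\sqrt{S_1S_2}$.

The density of $\log S_1$ is at most $\sup_s s^le^{-s}/\Gamma(l)\le l$. Adding an independent variable does not increase this bound, so $\varphi_l\le2l$ and $\int\varphi_l^2\,d\eta/\eta\le2l$. With $R=\sqrt{m\mu}$, Markov's inequality gives

$$\int_R^\infty\varphi_l\,\frac{d\eta}\eta\le\Big(\frac4{m\mu}\Big)^k(l)_k(\mu+1)_k\le\Big(\frac{6(l+k)}m\Big)^k\le e^l\Big(\frac{6k}m\Big)^k .$$

Choose $\rho\in(0,R)$ such that $\int_0^\rho\varphi_l\,d\eta/\eta\le(k/m)^k$ for all $1\le l\le m$. Since $|e_\eta|\le1$, these bounds control the integral outside $(\rho,R)$. By Theorem 3.3, Lemma 4.2 and (4.1), the integral over $(\rho,R)$ contributes at most $\sqrt{2l}\,(Ck/m)^k$ to $d_W(y^l)$. □

**Theorem 4.4.** *Let $\mu\ge3$, $N\in\mathbb N$ and $\sigma\notin\Pi$.*

*(i) Let $K=[a,1]$ with $0<a<1$, and let $\sigma\in L^2_{\mu,\rm loc}$. There is an $N$-node space $W$ such that*

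$$\inf_{v\in W}\|f-v\|_K\le E_n(f;K)+4e^{-n}\|f\|_K\quad(f\in C(K)),$$

*where $n=\lfloor c\,\Phi_\mu(N)\rfloor$ and $c>0$ depends only on $a$.*

*(ii) Let $K=[0,1]$, let $\beta,\varepsilon\in[0,1]$ satisfy $\beta+\varepsilon>0$, and let $\sigma\in H^\beta_{\mu,\rm loc}$. There is an $N$-node space $W$ such that*

$$\inf_{v\in W}\|x^\varepsilon(f-v)\|_K\le E_n(f;K)+4e^{-n}\|f\|_K\quad(f\in C(K)),$$

*where $n=\lfloor c\,\Phi_\mu(\sqrt N)\rfloor$ and $c>0$ depends only on $\beta$ and $\varepsilon$.*

*Proof.* The case $n=0$ is trivial. Let $n\ge1$ and $P\in\Pi_n$, with $\|P\|_K\le1$. Write $P(x)=yF(y)$, where

$$F(y)=y^{-1}P\big(\sqrt{1/y-1}\big)$$

is a rational function with no pole other than $0$. We use Bernstein's theorems on the growth of polynomials and on the approximation of analytic functions [22].

First, $|F|\le C^n$ in a fixed closed Bernstein ellipse around $Y=[1/2,(1+a^2)^{-1}]$ that excludes $0$. So there is a polynomial $Q$ of degree less than $C_2n$ with $\|F-Q\|_Y\le e^{-n}$. Since $\|Q\|_Y\le3$, the absolute values of the coefficients of $Q$ sum to at most $C^n$. If $C_2n\le m$, the space of Lemma 4.3 therefore satisfies

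$$d_W(P)\le e^{-n}+e^{C_3n}(C_1k/m)^k.\tag{4.4}$$

Put $\Lambda=e^2C_1^2$. For $m\ge\Lambda$, choose $k=\lfloor\min(\mu/3,m/\Lambda)\rfloor\ge1$. Then $C_1k/m\le e^{-1}\sqrt{k/m}$, whence

$$(C_1k/m)^k\le\exp\Big(-k-\frac k2\log\frac mk\Big)\le e^{-c'\Phi_\mu(m)}.$$

To check the last inequality, note that either $\mu/6\le k\le\mu$, or $k\ge m/(2\Lambda)\ge\Phi_\mu(m)/(2\Lambda)$. In the first case, use $2+\log t\ge\log(1+t)$ for $t\ge1$.

Consequently, there is $c_1>0$ such that $1\le n\le c_1\Phi_\mu(m)$ implies $m\ge\max(\Lambda,C_2n)$ and, by (4.4),

$$d_W(P)\le2e^{-n}\|P\|_K\quad(P\in\Pi_n).$$

A best approximation $P\in\Pi_n$ to $f$ has $\|P\|_K\le2\|f\|_K$, so $d_W(f)\le E_n(f;K)+4e^{-n}\|f\|_K$.

Finally, take the largest $m$ with $c_0(m+1)\le N$ in (i), or $c_0(m+1)^2\le N$ in (ii). If $c$ is small, then $n\ge1$ forces $N$ to be large, so that $m$ is comparable to $N$ or $\sqrt N$, respectively. By concavity of $\Phi_\mu$, a small enough $c$ also ensures $n\le c_1\Phi_\mu(m)$. □

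**Corollary 4.5.** *Let $\sigma\notin\Pi$ be measurable and bounded on bounded sets, and let $K\subset I$ be a compact interval. Networks with $N$ nodes and order $\mu=N$ approximate every $f\in C^s(K)$, $s\in\mathbb N$, with uniform error $O(N^{-s})$. If $f$ is analytic near $K$, the error is $O(e^{-cN})$ for some $c>0$. The constants do not depend on $\sigma$.*

*Proof.* We have $\Phi_N(N)=N\log2$. Combine Theorem 4.4(i) with the theorems of Jackson and Bernstein, applied to $f(\sqrt{\cdot}\,)$. □

**Remark 4.6.** If $\sigma$ is locally Hölder continuous on $[0,\infty)$ with exponent $\alpha\in(0,1]$, then $\sigma\in H^\beta_{\mu,\rm loc}$ for $0\le\beta<\alpha$ and all $\mu$. Indeed, a smooth truncation $u$ of $\sigma$ satisfies $\|(1-e_z)\hat u\|_2=\|u-T_zu\|_2=O(z^\alpha)$ as $z\to0$, and $j$ vanishes at infinity. For such $\sigma\notin\Pi$, Theorem 4.4(ii) applies with $\varepsilon=0$, that is, in the norm used in [14].

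## 5. Lower bounds and the worst-case error

For $k\in\mathbb N$, let

$$\sigma_k(x)=\begin{cases}x^{2k-2\mu-2}\log x,&k-\mu-1\in\mathbb N_0,\\x^{2k-2\mu-2},&\text{otherwise.}\end{cases}$$

These are the polyharmonic kernels in dimension $2\mu+2$. None belongs to $\Pi$.

**Lemma 5.1.** *Let $\mu>-1/2$ and $2k>\mu+1$. Then $\sigma_k\in H^\beta_{\mu,\rm loc}$ for $0\le\beta<2k-\mu-1$. Moreover, for $0<a<1$ and every $v\in\mathcal S_{\mu,N}(\sigma_k)$,*

$$\|x^{2k}-v\|_{[a,1]}\ge\Big(\frac{c(a)\,k}{N+k}\Big)^{2k},\qquad\|x^{2k}-v\|_{L^2((0,1),\omega)}\ge c(\mu,k)\,N^{-2k},$$

*with positive constants.*

*Proof.* On $I$, the function $x^{2\mu+1}\sigma_1'$ is constant. For $i\ge2$, $\Delta\sigma_i$ is a multiple of $\sigma_{i-1}$ plus a member of $\Pi_{i-2}$. In repeated integration by parts, only $\sigma_1$ produces a boundary term at $0$. Thus, for some constant $A$,

$$\int_I\sigma_k\,\Delta^k\chi\,d\omega=A\chi(0)\quad\text{for all even test functions }\chi.\tag{5.1}$$

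Take $\chi=1$ near $[0,L]$, and apply (5.1) to $\chi e_\xi$. The terms containing derivatives of $\chi$ are supported away from $0$. After integration by parts, they are bounded in $\xi$. Hence $\xi^{2k}\widehat{\chi\sigma_k}(\xi)$ is bounded, as is $\widehat{\chi\sigma_k}$. This proves the first claim.

Next, apply (5.1) to $T_z\psi$, with $\psi\in C_c^\infty(I)$. We obtain $\int T_z\sigma_k\,\Delta^k\psi\,d\omega=A\psi(z)$. So $\Delta^kv$ is a linear combination of at most $N$ Dirac masses in $I$, located at points $e^{s_i}$. In the variable $t=\log x$,

$$x^{2k}\Delta^k=\mathcal L(d/dt),\qquad\mathcal L(s)=\prod_{l=0}^{k-1}(s-2l)(s+2\mu-2l).\tag{5.2}$$

The roots of $\mathcal L$ have modulus at most $6k$, and $\mathcal L(2k)=1/b_k\ge(2k)!$. Put $h=\log(1/a)$. If $\psi\in C^{2k}(\mathbb R)$ is nonnegative, supported in $[-h,0]$, and zero at every $s_i$, then

$$(2k)!\,a^{2k}\int\psi\,dt\le\int_{-h}^0|e^{2kt}-v(e^t)|\,|\mathcal L(-d/dt)\psi|\,dt.\tag{5.3}$$

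For the uniform estimate, take

$$\psi(t)=\sin^{2k+2}(\pi t/h)\prod_i\sin^2(\pi(t-s_i)/h)\quad(-h\le t\le0).$$

This is one period of a trigonometric polynomial of degree at most $N+k+1$. Bernstein's inequality in $L^1$ [22] gives

$$\|\mathcal L(-d/dt)\psi\|_{L^1}\le\big(2\pi(N+k+1)/h+6k\big)^{2k}\|\psi\|_{L^1}.$$

Insert this in (5.3) and use $(2k)!\ge(2k/e)^{2k}$.

For the mean-square estimate, let $a=1/2$ and divide $[-h,0]$ into $2N$ equal cells. At least $N$ of them contain no $s_i$ in their interior. Let $\psi$ be the sum of rescaled copies of a fixed nonnegative bump on those cells. Then $\int\psi\,dt\ge c$ and $|\mathcal L(-d/dt)\psi|\le CN^{2k}$, so (5.3) gives the claim. □

Fix $K=[a,1]\subset I$ and a bounded open set $U\subset\mathbb C$ containing $K$. Let $\mathcal A$ be the set of functions that are holomorphic and bounded by $1$ on $U$, and real on $K$. Define

$$\mathcal E(N,\mu)=\sup_{\sigma\in L^2_{\mu,\rm loc}\setminus\Pi}\ \sup_{f\in\mathcal A}\ \inf_{v\in\mathcal S_{\mu,N}(\sigma)}\|f-v\|_K .$$

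The weights, centroids and dilation factors are unrestricted and may depend on $f$.

**Theorem 5.2.** *There are $c,C>0$, depending only on $K$ and $U$, such that the following holds for all $\mu\ge3$ and $N\in\mathbb N$.*

*(i) We have*

$$e^{-C\mu\log(1+N/\mu)}\le\mathcal E(N,\mu)\le Ce^{-c\mu\log(1+N/\mu)}.$$

*This remains true if the supremum is restricted to activation functions that are continuous on $[0,\infty)$.*

*(ii) If $N\ge\mu$, then*

$$(c\mu/N)^{\mu+3}\le\mathcal E(N,\mu)\le(C\mu/N)^{\mu-1}.$$

*In particular, $-\log\mathcal E(N,\mu)\sim\mu\log(N/\mu)$ when $\mu\to\infty$ and $N/\mu\to\infty$.*

*Proof.* (i) The upper bound follows from Theorem 4.4(i), because $E_n(f;K)\le Ce^{-cn}$ uniformly on $\mathcal A$.

For the lower bound with $N\ge\mu$, take $k=\lfloor\mu\rfloor+2$. Then $\sigma_k$ is continuous on $[0,\infty)$, and $(x/C)^{2k}\in\mathcal A$ for a suitable $C$. Lemma 5.1 gives an error of at least $(c\mu/N)^{2\mu+4}\ge e^{-C\Phi_\mu(N)}$.

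For $N\le\mu$, take $\sigma(x)=j(ix)=\sum_lb_lx^{2l}$. The product formula in (2.2), continued analytically in $\xi$, gives $\sigma_{z,r}(x)=\sigma(z)\sigma(rx)$. Every network therefore has the form

$$v(x)=\sum_{l\ge0}b_l\Big(\sum_{q=1}^Nw_qr_q^{2l}\Big)x^{2l}.$$

A nonzero real exponential sum with $N$ terms has at most $N-1$ real zeros, so these coefficients change sign at most $N-1$ times. By Descartes' rule for power series [23, Part V], either $v=0$ or $v$ has at most $N-1$ positive zeros. The Chebyshev polynomial $P$ of degree $N$ for $K$ takes the values $\pm1$ alternately at $N+1$ points, and hence $\|P-v\|_K\ge1$. Since $C^{-N}P\in\mathcal A$ and $\Phi_\mu(N)\ge N\log2$, the lower bound follows.

(ii) Let $k$ be the least integer with $2k>\mu+1$, so that $2k\le\mu+3$. The lower bound follows from Lemma 5.1.

Since $\mathcal E\le1$, we may assume for the upper bound that $N/\mu$ is large. Use the space $X$ of setting (I), with $V=\Pi_m$, $R=m/2$ and $m=\lfloor N/c_0\rfloor-1$. By (2.1) and $b_{m+1}\le1/(2m+2)!$,

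$$\Theta_0\le Ce^{-cm}\le(C\mu/N)^{\mu-1}.$$

We also have $|j(x)|\le c_\mu x^{-\mu}$, $|\theta j(x)|\le c_\mu x^{1-\mu}$, and $(2\mu/e)^\mu\le c_\mu\le(2\mu)^\mu$. Thus

$$\Theta_1^2\le\int_R^\infty\|e_\eta\|_X^2\,\frac{d\eta}\eta\le(C\mu/N)^{2\mu-2}.\tag{5.4}$$

Choose a smooth cutoff $\chi$ equal to $1$ on $[\log a,0]$, supported in a small fixed neighborhood of this interval, and satisfying $|\chi^{(l)}|\le(Ck)^l$ for $0\le l\le2k$ [24, Theorem 1.4.2]. For $f\in\mathcal A$, put $F(x)=\chi(\log x)f(x)$. We may assume that $F$ is supported in $[a/2,2]$.

Cauchy's estimates and Leibniz's rule give $|\theta^lF|\le(Ck)^l$ for $l\le2k$. By (5.2), $|\Delta^kF|\le(Ck)^{2k}$. Hankel inversion gives

$$F=\int_0^\infty\varphi(\eta)\,e_\eta\,\frac{d\eta}\eta,\qquad\varphi(\eta)=c_\mu^{-1}\eta^{2\mu+2}\hat F(\eta).$$

Since $(\eta/\mu)^{2\mu+2}\le1+(\eta/\mu)^{4k}$,

$$\int_0^\infty\varphi^2\,\frac{d\eta}\eta=\frac1{c_\mu}\int_I\eta^{2\mu+2}\hat F^2\,d\omega\le\frac{\mu^{2\mu+2}}{c_\mu}\big(\|F\|_2^2+\mu^{-4k}\|\Delta^kF\|_2^2\big)\le\frac{(C\mu)^{2\mu+2}}{c_\mu^2}\le C^\mu .$$

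Split the integral for $F$ at $\rho$ and $R$. The first part has uniform norm at most $\|F\|_2\,\omega((0,\rho))^{1/2}$, which tends to $0$ with $\rho$, uniformly in $f$. The second part is approximated within $(C\mu/N)^{\mu-1}$, by Theorem 3.3 and (4.1). The third part has norm at most $(C\mu/N)^{\mu-1}$, by (5.4) and the Cauchy–Schwarz inequality. □

## 6. Mean-square approximation with a fixed order

The comparison theorem also applies without the restriction $\mu\ge3$. In this section, $X=L^2((0,1),\omega)$.

**Theorem 6.1.** *Let $\mu>-1/2$ and $\beta\ge0$. For every $\sigma\in H^\beta_{\mu,\rm loc}\setminus\Pi$ and $N\in\mathbb N$, there is an $N$-node space $W$ such that*

$$\inf_{v\in W}\|f-v\|_X\le C(\mu,\beta)\,N^{-s}\|f\|_{H^s_\mu}\qquad(0\le s\le\mu+1+\beta,\ f\in H^s_\mu).$$

*No sequence of $N$-dimensional spaces gives a better order on the unit ball of $H^s_\mu$. For no value of $\mu$ can the term $\mu+1$ be replaced by a larger number independent of $\beta$, even if the nodes may depend on $f$.*

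*Proof.* It suffices to treat large $N$. Take $m=\lfloor N/c_0\rfloor-1$, $V=\Pi_m$ and $R=m/2$. By (2.1), $\Theta_0\le Ce^{-cm}$. Since $\sqrt x\,J_\mu(x)$ is bounded, $\|e_\eta\|_X\le C(1+\eta)^{-\mu-1/2}$. Hence $X$ is $\beta$-admissible, $\Theta_1^2\le CR^{-2\mu-1}$, and $B\le CR^{-2\mu-2}$.

Choose $\rho<R$ with $\omega((0,\rho))^{1/2}\le R^{-\mu-1-\beta}$. The part of $f$ with frequencies outside $(\rho,R)$ has norm at most $CR^{-s}\|f\|_{H^s_\mu}$ in $X$. Apply Theorem 3.3 to the remaining part, with $\varphi=c_\mu^{-1}\eta^{2\mu+2}\hat f$. The squared error is at most

$$C\int_\rho^R(\eta/R)^{2(\mu+1+\beta)}\hat f^2\,d\omega\le CR^{-2s}\|f\|_{H^s_\mu}^2 .$$

For optimality of the order, take $N+1$ disjointly supported translates of a rescaled bump, with supports in $[1/2,1]$ of length comparable to $1/N$. On their span, $\|\Delta^lf\|_2\le C_lN^{2l}\|f\|_X$ for every $l$. Hölder's inequality on the transform side gives $\|f\|_{H^s_\mu}\le CN^s\|f\|_X$. This span contains a nonzero function orthogonal to any given $N$-dimensional space.

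Finally, suppose that $\mu+1$ could be replaced by $\mu+1+\delta$, with $\delta>0$. Choose $k$ with $2k>\mu+1$, and $\beta\in[0,2k-\mu-1)$ with $\mu+1+\delta+\beta>2k$. Take $\sigma=\sigma_k$, and let $f$ be an even test function equal to $x^{2k}$ on $[0,1]$. The resulting rate contradicts Lemma 5.1. □

## 7. Conclusions

The order of the Hankel translation can substitute for smoothness of the activation function. For $\mu\ge3$ and analytic targets on compact subintervals of $I$, the number of correct digits guaranteed by nonpolynomiality has order $\mu\log(1+N/\mu)$. A fixed order guarantees only algebraic convergence. An order comparable to $N$ guarantees geometric convergence, and larger orders can improve the worst-case exponent by at most a constant factor. This confirms, in the worst-case sense, the benefit of adjusting $\mu$ suggested in [14].

The proofs give no bounds on the weights or centroids, and they count nodes without counting the cost of evaluating a Hankel translate. We have not determined whether $\sqrt N$ is optimal in Theorem 4.4(ii), or whether the condition $\beta+\varepsilon>0$ is necessary there. For $\beta=0$, the best threshold in Theorem 6.1 is only located between $\mu+1$ and the least even integer exceeding $\mu+1$.
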